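# A Generalized Otter Threshold for Efficient Attributed Graph Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** In attributed graph alignment, one recovers the correspondence between the $n$ users of two correlated graphs with the help of publicly labeled attributes. For sparse Erdős–Rényi pairs whose squared correlation is below Otter's constant $\alpha\approx0.338$, the known polynomial-time algorithms need $\omega(\log n)$ attributes. We identify a threshold $\alpha(m,r)$ that replaces Otter's constant when there are $m$ attributes of rarity $r$. It is the radius of convergence of a series counting attributed trees under a parking constraint, and it lies strictly below $\alpha$ even for a single attribute. Above this threshold, under mild density conditions, we give a polynomial-time algorithm that achieves exact alignment throughout the information-theoretically feasible region of Zhang et al. We also prove that $\alpha(m,r)$ is the sharp threshold for recognizing true pairs of users from their neighborhoods in the Galton–Watson limit.

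## I. Introduction

Graph alignment is the task of matching the vertices of two correlated graphs whose labels have been hidden. A standard application is the de-anonymization of social networks, where users often also have public attributes, such as an employer or a home town. The attributed Erdős–Rényi pair $\mathcal G(n,p,s_{\rm u};m,q,s_{\rm a})$ of Zhang, Wang, Wang and Wang [2] models this situation. It has $n$ users and $m$ attributes, edge densities $p$ and $q$, and subsampling probabilities $s_{\rm u}$ and $s_{\rm a}$.

One asks when exact alignment is possible, and when it is possible in polynomial time. By [2], the first question is governed by whether $nps_{\rm u}^2+mqs_{\rm a}^2$ exceeds $\log n$. Without attributes, polynomial-time algorithms are known when $s_{\rm u}^2>\alpha$ [4], and at every constant correlation when the degree is a power of $n$ [5]. For $np=n^{o(1)}$, there is evidence that $\alpha$ is a computational barrier [6], [7].

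Wang, Zhang, Wang and Wang [1] showed that attributes remove this barrier when $mq=\Omega(\log n/\log(1/q))$, which forces $m=\omega(\log n)$. Wang, Wang and Wang [3] allowed much smaller $mq$, and also vanishing correlation, but they need $m=n^{\Omega(1)}$. These results do not say what a smaller supply of attributes achieves. They also stay a factor $1+\epsilon$ away from the information-theoretic limit when attributes carry a constant share of the information.

In this paper we attach a threshold $\alpha(m,r)$ to each supply of attributes, where $r$ measures how rare an attribute is relative to the degree.

- Above the threshold, a polynomial-time algorithm reaches the achievability bound of [2], including its additive $\omega(1)$ term. For fixed $s_{\rm u},s_{\rm a}$, its feasible region contains those of [1] and [3].
- The threshold is informative for bounded $m$. One noiseless attribute, held by a vanishing fraction of the users, can lower the requirement from $s_{\rm u}^2>0.338$ to $s_{\rm u}^2>0.177$.
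- Below the threshold, no test on neighborhoods of any depth recognizes true pairs in the local limit.

Several ingredients come from earlier work. Counting signed trees behind a long bare path is due to Mao, Wu, Xu and Yu [4]. Trees ending in attributes appear in [3], and other decorated trees and paths in [8], [9]. We count by color coding [10], with balanced colorings as in [11]. The repeated amplification of a weak signal follows the idea of Ding and Li [5], and scoring vertices against a separate reservoir appears in [8]. The completion step combines core alignment [12], percolation [13] and the treatment of low degrees in [14]. The lower bound extends the expansion of Ganassali, Massoulié and Semerjian [6] to marked trees. The main new point is that one combinatorial constraint on trees controls both the variance of the counts and the size of the likelihood ratio.

## II. Model

***Graph pair.*** The base graph $G$ has $n$ users and $m\ge1$ attributes. Independently, each user–user edge is present with probability $p$ and each user–attribute edge with probability $q$. The graphs $G_1,G_2$ are independent subsamples of $G$ that keep these edges with probabilities $s_{\rm u}$ and $s_{\rm a}$. We observe $G_1$ and the graph $G_2'$ obtained by relabeling the users of $G_2$ with a uniform permutation $\Pi^*$. Throughout, $p,q=o(1)$, $m\le n^{O(1)}$, and $s_{\rm u},s_{\rm a}\in(0,1]$ are fixed. All parameters are known.

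***Exact alignment.*** The goal is to output $\Pi^*$ with probability $1-o(1)$ (w.h.p.). In the analysis we take $\Pi^*$ to be the identity. The edge indicators of the two graphs are $A_e$ and $B_e$, and their standardized versions are $\hat A_e$ and $\hat B_e$. The two edge types have means $\bar p=ps_{\rm u}$ and $\bar q=qs_{\rm a}$, and correlations $\rho_{\rm u}\to s_{\rm u}$ and $\rho_{\rm a}\to s_{\rm a}$, with $\rho_{\rm a}\le s_{\rm a}$. The *mean degree* and the *rarity* are
$$\lambda=n\bar p,\qquad r=\frac{\log(1/q)}{\log\lambda}.\tag{1}$$

***Attributed trees.*** An *attributed tree* $H$ is a finite rooted tree, up to isomorphism, in which each vertex carries a subset of $[m]$, its *marks*. It has $e(H)$ edges and $k(H)$ marks in total. We call $H$ *$r$-admissible* if $r\,k(S)\le e(S)$ for every subtree $S$ containing the root. Define
$$Z_{m,r}(x)=\sum_{H\ r\text{-admissible}}x^{e(H)}s_{\rm a}^{2k(H)},\tag{2}$$
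and let $\alpha(m,r)$ be its radius of convergence. It also depends on $s_{\rm a}$. We write $Z_{\mathcal F}$ for the same sum over a set $\mathcal F$ of trees.

A fixed tree $S$ has of the order of $\lambda^{e(S)-rk(S)}$ copies at a user in expectation, which motivates the constraint. It is a parking condition, in the sense of [15]: each mark sends $r$ cars toward the root, each edge holds one car, and no car may reach the root.

Let $T(x)=\sum x^{e(H)+1}$, summed over unmarked rooted trees, and let $T_D$ be the part from trees with at most $D$ vertices. By Otter [16], $T$ has radius of convergence $\alpha$ and $T(\alpha)=1$.

***Local limit.*** We define a law $P_d$ on pairs of attributed trees of depth at most $d$, with both marginals equal to $\nu_d$. Under $P_0$, the two mark sets are distributed as the attributes of one user in $G_1$ and $G_2$. Under $P_{d+1}$, the root marks follow $P_0$. Independently, the roots receive $\mathrm{Poi}(\lambda s_{\rm u})$ pairs of subtrees drawn from $P_d$, and each root receives $\mathrm{Poi}(\lambda(1-s_{\rm u}))$ further subtrees drawn from $\nu_d$. Let $Q_d=\nu_d\otimes\nu_d$.

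For fixed $\lambda,m,q,d$ and $n\to\infty$, the depth-$d$ user neighborhoods of a true pair converge in law to $P_d$, and those of a false pair to $Q_d$ [17]. The marks are carried along because they are i.i.d. over users.

***Other notation.*** Let $q_{ij}=\mathsf P(A_e=i,B_e=j)$ for a user–attribute pair $e$, and put
$$\psi=(\sqrt{q_{11}q_{00}}-\sqrt{q_{10}q_{01}})^2,\qquad \Lambda=nps_{\rm u}^2+mqs_{\rm a}^2.$$
Then $\psi\le qs_{\rm a}^2$ and $\psi=(1-O(\sqrt q))qs_{\rm a}^2$. Let $C_{uv}$ count the attributes adjacent to $u$ in $G_1$ and to $v$ in $G_2'$. The letter $K$ denotes constants that may change from line to line.

## III. Main results

**Theorem 1.** *Assume that*
$$nps_{\rm u}^2+m\psi-\log n\to+\infty,\tag{3}$$
*and that one of the following holds for a constant $\epsilon\in(0,1)$:*

- *(A) $mqs_{\rm a}^2\ge nps_{\rm u}^2$;*
- *(B) $s_{\rm u}^2\ge\alpha(m,r)+\epsilon$, with $m=O(1)$ and $np=n^{o(1)}$;*
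- *(C) $s_{\rm u}^2\ge\alpha(m,r)+\epsilon$, with $m\to\infty$ and $nmq\ge n^{\epsilon}$.*

*Then Algorithm AttrTree achieves exact alignment w.h.p., using $O(n^3)+mn^{2+o(1)}$ arithmetic operations.*

When (A) fails, (3) gives $\lambda\ge\frac12\log n$, so $r$ is well defined and positive.

**Theorem 2.** *Let $\lambda\to\infty$ and $q\to0$, let $m$ be bounded or tend to infinity, and fix $\epsilon>0$.*

1. *If $s_{\rm u}^2\le\alpha(m,r)-\epsilon$, then $P_d(E)\le s_{\rm u}^{-1}\sqrt{Q_d(E)}+o(1)$, uniformly over all depths $d$ and events $E$.*
2. *If $s_{\rm u}^2\ge\alpha(m,r)+\epsilon$, then there are depths $d$ and events $E$ with $P_d(E)\to1$ and $Q_d(E)\to0$.*

**Proposition 1.** *Let $m\ge1$ and $r>0$.*

1. *For $\zeta>0$, $\ \alpha(m,r)\le\alpha(m,(1+\zeta)r)\le\alpha(m,r)^{1/(1+\zeta)}$.*
2. *If $Z_{m,r}(x)<\infty$, then $xZ_{m,r}(x)\le1$. Moreover, $\alpha(m,r)<\alpha$ and $\alpha(m,r)\le(ms_{\rm a}^2)^{-1/(r+2)}$.*
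3. *As $r\to\infty$, $\ \alpha(m,r)=T^{-1}(m^{-1/r})+o(1)$, uniformly in $m$.*

Sections V and VI prove the theorems. The proposition and all lemmas are proved in Section VII.

### A. The trees to be counted

Let $\mathcal F$ be a finite set of attributed trees with unmarked roots and at most $D$ vertices each. Take a path $v_0,\dots,v_{\ell+h+D}$ rooted at $v_0$, called the *spine*. A *caterpillar* is obtained by identifying $v_{\ell+j}$ with the root of some $F_j\in\mathcal F$, for $j=1,\dots,h$. A *tagged* caterpillar also has one mark on the last spine vertex.

The spine is the unique longest path from the root, so different choices give nonisomorphic trees. The total weight of the caterpillars in (2) is therefore
$$x^{\ell+D}\big(xZ_{\mathcal F}(x)\big)^h,\tag{4}$$
and that of the tagged caterpillars is $ms_{\rm a}^2$ times as large.

Lemma 1 fixes $\mathcal F$ and a constant $\zeta\in(0,1/10]$. We set $\ell=\lceil\zeta h\rceil$ and choose a family $\mathcal H$ as follows.

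- In case (B), $\mathcal H$ consists of all caterpillars with $h=\lceil\min\{\log\lambda,\sqrt{\log n/\log\lambda}\}\rceil$.
- In case (C), $\mathcal H$ consists of all tagged caterpillars with $h=\lceil r\rceil$, where $\mathcal F$ is the set of unmarked trees with at most $D$ vertices.

Each $H\in\mathcal H$ has at most $N=\ell+D+Dh=O(\ell)$ edges, $O(N)$ marks and bounded degrees. With $f=1-\zeta$, put
$$w_H=\mathrm{aut}(H)\Big(\frac{f^2\rho_{\rm u}}{n}\Big)^{e(H)}\rho_{\rm a}^{k(H)},\qquad \mu=\sum_{H\in\mathcal H}(f^2\rho_{\rm u})^{2e(H)}\rho_{\rm a}^{2k(H)},\tag{5}$$
where automorphisms preserve the root and the marks.

A *copy* $S$ of $H$ at user $i$ is the graph obtained by mapping $H$ injectively into the users, with the root sent to $i$, and joining each vertex to the attributes that mark it. Write $\hat A_S=\prod_{e\in S}\hat A_e$, and likewise $\hat B_S$.

### B. Algorithm AttrTree

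Let $\delta_0=\min\{\mu,\log\log n\}^{-1/2}$ and $\delta_{t+1}=\delta_t^2$, and let $t^*=O(\log\log n)$ be the first $t$ with $\delta_tn\le1$. Put
$$\beta_t=\min\{\delta_t^{-1/2},\lambda\}^{1/4},\qquad\sigma_t=\beta_t^2(1+\lambda\delta_t),\qquad\eta=\zeta^4/4096.$$
Let $f_0=f$ and $f_t=\zeta/(4t^2)$ for $1\le t<t^*$, and let $f_{t^*}\ge\zeta/2$ make these numbers sum to one.

- **Input:** $(G_1,G_2')$. If (A) holds, take $\zeta=1/10$ and go to Step 3 with the empty matching. Otherwise, place each user of each graph independently in layer $t$ with probability $f_t$. The layers are $X_t$ in $G_1$ and $Y_t$ in $G_2'$.

- **Step 1: Count trees.** Draw $\lceil e^{N+1}\log^3n\rceil$ uniform colorings of the users of $G_1$ with $N+1$ colors. Let $\xi_1(S)$ be the fraction of them that give the users of $S$ distinct colors, divided by the probability of this event. Define $\xi_2$ in the same way for $G_2'$. For $i\in X_0$ and $j\in Y_0$, compute
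$$\Phi_{ij}=\sum_{H\in\mathcal H}w_H\Big(\sum_S\xi_1(S)\hat A_S\Big)\Big(\sum_{S'}\xi_2(S')\hat B_{S'}\Big).\tag{6}$$
Here $S$ ranges over copies of $H$ at $i$ with users in $X_0$, and $S'$ over copies at $j$ with users in $Y_0$. The list $\mathcal L_0(i)$ consists of the $\lceil\delta_0n\rceil$ users $j$ with the highest scores.

- **Step 2: Shorten the lists.** For $t=0,\dots,t^*-1$, $v\in Y_{t+1}$ and $k\in X_t$, let
$$g_v(k)=\sum_{l\in\mathcal L_t(k)}(B_{vl}-\bar p).$$
If $\bar p\sum_kg_v(k)^2>\beta_t\lambda^2\delta_t$, set $\tilde g_v\equiv0$. Otherwise set $\tilde g_v(k)=g_v(k)\mathbf 1\{|g_v(k)|\le\sigma_t\}$. For $u\in X_{t+1}$, let $\mathcal L_{t+1}(u)$ consist of the $\lceil\delta_{t+1}n\rceil$ users $v\in Y_{t+1}$ with the highest values of
$$\Psi_{uv}=\sum_{k\in X_t}(A_{uk}-\bar p)\,\tilde g_v(k).$$
The final lists are singletons. Each listed user $v$ is matched to a uniformly chosen user who lists it. This gives a partial matching $\pi$.

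- **Step 3: Complete the matching.** Let $W_\pi(u,v)=C_{uv}+\sum_{k\in\mathrm{dom}\,\pi}A_{uk}B_{v\pi(k)}$.
  - (a) While some matched $u$ has $W_\pi(u,\pi(u))<\eta\Lambda$, remove its pair.
  - (b) While some unmatched $u,v$ have $W_\pi(u,v)\ge\eta\Lambda$, add $(u,v)$.
  - (c) Simultaneously add all unmatched pairs with $W_\pi(u,v)>C_{uv}$, declaring failure if they conflict.
  - (d) Match the remaining users by a maximum-weight assignment with weights $C_{uv}$.

- **Output:** the resulting permutation.

**Remark 1 (Complexity).** For one tree and one coloring, dynamic programming over color sets sums over all colorful copies, at all roots, in $K^Nn^2$ operations [10]. Lemma 1 gives $N=o(\log n)$, so $|\mathcal H|\le mn^{o(1)}$ and Step 1 costs $mn^{2+o(1)}$. Step 2 consists of matrix products of total cost $O(n^3)$. Step 3 costs $O(n^3+mn^2)$.

## IV. Discussion

### A. Comparison to the information-theoretic limits

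Condition (3) is the achievability condition of [2, Theorem 1], obtained there by maximizing the likelihood over all permutations. By [2, Theorem 2], exact alignment w.h.p. is impossible when $\Lambda-\log n\to-\infty$. The two bounds meet whenever $mq^{3/2}=O(1)$. Under (A), (B) or (C), polynomial time therefore costs nothing relative to the region of [2].

### B. Comparison to existing efficient algorithms

The table lists the requirements under our standing assumptions.

| Result | Correlation | Attributes | Density |
|---|---|---|---|
| [1, Thm. 1] | any constant | $mq=\Omega(\log n)$ | $\Lambda\ge(1+\epsilon)\log n$ |
| [1, Thm. 2] | any constant | $mq=\Omega(\log n/\log\frac1q)$, $mq=o(\log n)$ | $nps_{\rm u}^2-\log n\to\infty$ |
| [3, Thm. 2] | any constant | includes $m,\ nmq\ge n^{\Omega(1)}$ | $\Lambda\ge(1+\epsilon)\log n$ |
| [4] | $s_{\rm u}^2>\alpha$ | none | $nps_{\rm u}^2\ge(1+\epsilon)\log n$ |
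| Theorem 1 | $s_{\rm u}^2\ge\alpha(m,r)+\epsilon$ | any $m\ge1$, as in (B) or (C) | (3) |

Theorem 1 contains the first three rows. Each of their density conditions implies (3), so suppose that (A) fails.

- In the first two rows, $m\le n^{O(1)}$ forces $mq=\Omega(1)$. Then $m\to\infty$ and $m=\Omega(\lambda^r)$.
- In the third row, $m\ge n^{\Omega(1)}$ and $r=o(\log n)$.

In both cases Proposition 1(2) gives $\alpha(m,r)\to0$, so (C) holds.

### C. Specialization to few attributes

Suppose that $\lambda=n^{o(1)}$ and $q\ge\lambda^{-O(1)}$. By Proposition 1(2), a single attribute lowers the threshold strictly below Otter's constant. For every fixed correlation, a bounded number of attributes suffices.

If $r\le1/m$, every tree with an unmarked root is admissible. For $m=1$ and $s_{\rm a}=1$, the threshold is then the radius of convergence of the series of two-colored rooted trees,
$$\Theta(x)=2x\exp\sum_{j\ge1}\Theta(x^j)/j,$$
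which is approximately $0.177$. For larger $r$, the parking constraint excludes trees whose marks are too dense. Proposition 1(2) shows that the threshold is always $\sup\{x:xZ_{m,r}(x)\le1\}$.

Theorem 2 is evidence of the same kind as [6] gives for Otter's constant. It is not a lower bound for all polynomial-time algorithms, and at polynomial degree the algorithm of [5] needs no attributes at all. We do not treat vanishing correlation or the critical value itself.

## V. Proof of Theorem 1

We may treat separately the indices $n$ at which (A) holds and those at which it fails. In case (B) we may likewise take $m$ constant. By (3), $\Lambda\ge\log n$ for large $n$.

**Steps 1 and 2.** Suppose that (A) fails, and let $V_t=X_t\cap Y_t$. The first two lemmas use $\lambda\to\infty$ but not (3).

**Lemma 1.** *In cases (B) and (C), one can choose $\zeta$ and $\mathcal F$ independently of $n$ so that every $H\in\mathcal H$ is $(1+\zeta)r$-admissible, $\mu\to\infty$, and $N=o(\log n)$. In case (B), also $\max_{H}\bar q^{-k(H)}=n^{o(1)}$.*

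**Lemma 2.** *Let $f\in[1-\zeta,1]$ in (5). Fix $X_0,Y_0$ with $|V_0|=f^2n+O(n^{2/3})$, and fix $\xi_1,\xi_2$ with values in $[1/2,2]$. For $i\in V_0$ and $j\in Y_0\setminus\{i\}$,*
$$\mathsf E\Phi_{ii}\ge\mu/5,\qquad \mathrm{Var}\,\Phi_{ii}+\mathsf E\Phi_{ij}^2=O\big(\mu^{-1}+\lambda^{-\zeta/4}+n^{-\epsilon/2}\big)\mu^2.$$

A set of at most $N+1$ users is colorful with probability at least $e^{-N-1}$. The Chernoff bound and a union bound over at most $n^{N+1}$ sets show that w.h.p. all values of $\xi_1,\xi_2$ lie in $[1/2,2]$. Also w.h.p., $|V_0|=f^2n+O(n^{2/3})$ and $|V_t|\ge f_t^2n/2$ for all $t$. Fix such layers and colorings.

Let $\mathcal K_t=\{u\in V_t:u\in\mathcal L_t(u)\}$, and define the error events
$$\mathcal E_t=\{|\mathcal K_t|<|V_t|/2\}.$$
By Lemma 2, each of the events $\Phi_{ii}<\mu/10$ and $\Phi_{ij}\ge\mu/10$ has probability $O(\delta_0^2)$. By Markov's inequality, fewer than $\delta_0n$ false scores in row $i$ reach $\mu/10$, except with probability $O(\delta_0)$. Hence $\mathsf P(i\notin\mathcal K_0)=O(\delta_0)$, and $\mathsf P(\mathcal E_0)=o(1)$.

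**Lemma 3.** *Uniformly over $0\le t<t^*$, $\ \mathsf P(\mathcal E_{t+1}\cap\mathcal E_t^c)=O(1/\beta_t)$.*

We have $\sum_t1/\beta_t\le\sum_t\delta_t^{1/8}+t^*\lambda^{-1/4}=o(1)$. So w.h.p. $|\mathcal K_{t^*}|\ge\zeta^2n/16$.

Let $n_v$ users list $v$ in the last round. The users $v\in\mathcal K_{t^*}$ are matched correctly, independently, with probabilities $1/n_v$. By Cauchy–Schwarz these probabilities sum to at least $|\mathcal K_{t^*}|^2/n\ge16\eta n$. Thus w.h.p. Step 2 outputs at least $8\eta n$ correct pairs.

**Step 3.** Let $G_\cap=G_1\cap G_2$. Degrees in $G_\cap$ include attributes. Let $I$ be the set of users with no user neighbor in $G_\cap$.

**Lemma 4.** *W.h.p., every partial matching $\pi$ with $W_\pi(u,\pi(u))\ge\eta\Lambda$ for all $u\in\mathrm{dom}\,\pi$ contains only correct pairs.*

**Lemma 5.** *W.h.p. the following hold.*

1. *No two users of degree below $2\eta\Lambda$ in $G_\cap$ are joined in $G$ by a path of one or two user–user edges.*
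2. *Every nonempty set $S$ of at most $\eta^2n$ users spans fewer than $\eta\Lambda|S|/4$ edges of $G_\cap$.*
3. *If (A) fails and $S,S'$ are disjoint sets of users with $|S|\ge\eta^2n$ and $|S'|\ge4\eta n$, then some user of $S$ has at least $\eta\Lambda$ neighbors in $S'$ in $G_\cap$.*

**Lemma 6.** *W.h.p., the identity is the unique maximizer of $\sum_{u\in I}C_{u\pi(u)}$ over permutations $\pi$ of $I$.*

Assume these events. The hypothesis of Lemma 4 holds after (a) and is preserved during (b), so all pairs present after (b) are correct. Let $U$ be the set of users still unmatched. Each $u\in U$ has fewer than $\eta\Lambda$ neighbors in $G_\cap$ outside $U$.

We claim that $|U|<\eta^2n$ w.h.p. Under (A), $C_{uu}$ is binomial with mean at least $\Lambda/2$. So w.h.p. only $o(n)$ users have $C_{uu}<\eta\Lambda$, and the claim follows.

If (A) fails, suppose that (a) removes $\lceil3\eta n\rceil$ correct pairs. Let $S$ consist of the first $\lceil3\eta n\rceil$ correctly matched users removed, and let $S'$ consist of the other correctly matched users. Each user of $S$ was removed while all of $S'$ was present, which contradicts Lemma 5(3). So at least $4\eta n$ pairs survive. Lemma 5(3), applied to $U$ and its complement, now proves the claim.

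Let $U_0\subseteq U$ consist of the users of degree at least $2\eta\Lambda$ in $G_\cap$. Each has more than $\eta\Lambda$ neighbors in $U$. By Lemma 5(1), at most one of these neighbors lies outside $U_0$. Lemma 5(2) then forces $U_0=\emptyset$.

By Lemma 5(1), no two users of $U$ are adjacent or have a common user neighbor in $G$. Therefore (c) adds only correct pairs, and it matches every user of $U\setminus I$. The remaining users lie in $I$, and (d) matches them correctly by Lemma 6. ∎

## VI. Proof of Theorem 2

**Part 1.** Write $s=s_{\rm u}<1$ and $\rho_H=s^{e(H)}\rho_{\rm a}^{k(H)}$. Let $\mathcal X_d$ be the countable set of attributed trees of depth at most $d$. By the *branches* of a tree we mean the subtrees rooted at the children of its root. Norms are taken with respect to $Q_d$.

**Lemma 7.** *For each $d$, $\sum_{H\in\mathcal X_d}\rho_H^2<\infty$, and there are orthonormal functions $\varphi_H\in L^2(\nu_d)$, $H\in\mathcal X_d$, for which $g[\mathcal S]=\sum_{H\in\mathcal S}\rho_H\,\varphi_H\otimes\varphi_H$ has the following properties.*

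1. *$dP_d/dQ_d=g[\mathcal X_d]$. For $d=0$, $\ \|g[\{H\}]\|_1\le(4q)^{k(H)}$.*
2. *Let $\mathcal S_0,\dots,\mathcal S_j\subseteq\mathcal X_d$ be disjoint. Let $\mathcal S\subseteq\mathcal X_{d+1}$ consist of the trees with root marks $J$, exactly $n_i$ branches in $\mathcal S_i$ for $1\le i\le j$, and all other branches in $\mathcal S_0$. Let $\mathcal S'\subseteq\mathcal X_{d+1}$ consist of the trees with an unmarked root and all branches in $\mathcal S_0$. Then*
$$\|g[\mathcal S]\|_1\le(4q)^{|J|}\,\|g[\mathcal S']\|_1\prod_{i=1}^j\frac{(4\lambda s\|g[\mathcal S_i]\|_1)^{n_i}}{n_i!}.$$

By Proposition 1(1), there is a constant $\zeta>0$ such that $r'=r/(1+\zeta)$ satisfies $\alpha(m,r')>s^2$. Proposition 1(2) then gives
$$Z_{m,r'}(s^2)\le s^{-2},\qquad m\le K^{r+1}.\tag{7}$$

Define the *overflow* $z(H)=\max_S(r'k(S)-e(S))$, where $S$ ranges over subtrees containing the root. It is nonnegative, and it vanishes exactly on the $r'$-admissible trees. If $H$ has root marks $J$ and branches $H_c$, then
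$$z(H)=r'|J|+\sum_c\max\{z(H_c)-1,0\}.\tag{8}$$
Let $g_{d,z}=g[\{H\in\mathcal X_d:z(H)=z\}]$. Orthonormality and (7) give $\|g_{d,0}\|_1\le\|g_{d,0}\|_2\le1/s$.

We show that the remaining terms are small in $L^1$. Put
$$R=16\lambda,\qquad y_d=\sum_{z>0}R^z\|g_{d,z}\|_1,\qquad \iota=(1+4qR^{r'})^m-1.$$
By (1) and (7),
$$mqR^{r'}\le K^{r+1}q^{\zeta/(1+\zeta)}=K\,q^{\zeta/(1+\zeta)-\log K/\log\lambda}\to0.$$
So $\iota\to0$, and $y_0\le\iota$ by Lemma 7(1).

Apply Lemma 7(2) with $\mathcal S_0=\{z\le1\}$ and with the other $\mathcal S_i$ being level sets of $z$ above $1$. By (8), $g[\mathcal S']=g_{d+1,0}$. Multiply by $R^z$, with $z$ given by (8), and sum over all choices of $J$ and of the multiplicities except the empty one. This gives
$$y_{d+1}\le\frac1s\Big[(1+\iota)\exp\Big(4\lambda s\sum_{z>1}R^{z-1}\|g_{d,z}\|_1\Big)-1\Big]\le\frac1s\big[(1+\iota)e^{sy_d/4}-1\big].$$
If $y_d\le1$ and $\iota\le1/2$, the right side is at most $\iota/s+y_d/2$. By induction, $y_d\le2\iota/s$ for every $d$. Hence
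$$P_d(E)\le\|g_{d,0}\|_2\sqrt{Q_d(E)}+y_d\le s^{-1}\sqrt{Q_d(E)}+2\iota/s.$$

**Part 2.** First fix $\lambda,m,q$, and let $n\to\infty$ with $\bar p=\lambda/n$. Form (6) with $f=1$, $X_0=Y_0=[n]$ and $\xi_1=\xi_2=1$. For large $n$, the family $\mathcal H$ does not depend on $n$.

Write $n^{-e(H)/2}\sum_S\hat A_S$ as a sum over embeddings. Each user edge contributes the factor $(A_e-\lambda/n)/\sqrt{\lambda(1-\bar p)}$. Expanding the product deletes some edges, and each deleted edge contributes a factor $-\lambda/n$ and creates one component that does not contain the root.

The attribute-weighted count of such a component, divided by $n$, converges in probability to a constant by the second moment method. Embeddings in which two components overlap are fewer by a factor $O(1/n)$ in expectation. The count of the root component depends only on the depth-$N$ neighborhood of the root. Consequently $\Phi_{ij}=\Gamma+o_{\mathsf P}(1)$, where $\Gamma$ is a fixed function of the two neighborhoods.

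Now let $\lambda,m,q$ vary as in the theorem. Let $n$ grow so fast that (B) or (C) holds, the error above tends to zero in probability, and the neighborhood laws are within $o(1)$ of $P_N$ and $Q_N$ in total variation. By Lemmas 1 and 2, the event $E=\{\Gamma>\mu/10\}$ has the required properties. ∎

## VII. Proofs of the proposition and lemmas

For a sum $X$ of independent Bernoulli variables, we use
$$\mathsf P(X\ge\tau)\le(e\,\mathsf EX/\tau)^\tau.\tag{9}$$
For a sum $X$ of independent centered variables bounded by $\sigma$, with total variance at most $v$, we use Bennett's inequality in the form
$$\mathsf P(X\ge\tau)\le\exp\Big(-\frac{\tau}{2\sigma}\log\Big(1+\frac{\tau\sigma}{v}\Big)\Big).\tag{10}$$

### A. Proof of Proposition 1

(1) The first inequality is immediate. Attaching a path of $\lceil\zeta e(H)\rceil$ edges above the root maps $r$-admissible trees injectively to $(1+\zeta)r$-admissible trees. So $Z_{m,(1+\zeta)r}(x)\ge xZ_{m,r}(x^{1+\zeta})$ for $x\le1$, which gives the second inequality.

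(2) If $xZ_{m,r}(x)>1$, then $xZ_{\mathcal F}(x)>1$ for some finite set $\mathcal F$ of admissible trees. Caterpillars over $\mathcal F$ are admissible, so letting $h\to\infty$ in (4) gives $Z_{m,r}(x)=\infty$.

Marked admissible trees exist, so $\alpha Z_{m,r}(\alpha)>T(\alpha)=1$. A finite partial sum then exceeds $1$ at some $x<\alpha$, and $\alpha(m,r)<\alpha$. Finally, paths of length $\lceil r\rceil$ with one mark at the end give $xZ_{m,r}(x)\ge ms_{\rm a}^2x^{r+2}$ for $x\le1$.

(3) Put $u=m^{-1/r}$ and fix $\gamma\in(0,1)$. The function $T^{-1}$ is uniformly continuous on $[0,1]$. It therefore suffices to show, for large $r$, that $Z_{m,r}(x)$ is infinite if $T(x)=u+\gamma\le1$, and finite if $T(x)=u-\gamma>0$.

In the first case, choose $D$ with $T_D\ge T-\gamma/2$ on $[0,\alpha]$. Take the tagged caterpillars with $\ell=1$ and $h=\lceil r\rceil$ over the unmarked trees with at most $D$ vertices. They are admissible and have total weight
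$$\Omega\big(m(u+\gamma/2)^r\big)=\Omega\big((1+\gamma/2)^r\big).$$
This exceeds $1/x$ for large $r$, so (2) of this proposition applies.

In the second case, let $y=1/(u-\gamma/2)>1$. Then $yT(x)\le1-\gamma/2$, and $\iota:=(1+y^{-r})^m-1\to0$ because $my^{-r}\le(1-\gamma/2)^r$. Let $e^*(H)$ be the number of edges of the smallest subtree containing the root and all marks. Let $Y_d$ be the sum of $x^{e(H)}y^{e^*(H)-rk(H)}$ over trees of depth at most $d$ with at least one mark. Admissible trees have $e^*\ge rk$, so $Z_{m,r}(x)\le T(x)/x+\sup_dY_d$.

Splitting a tree into its root marks, unmarked branches and marked branches gives $Y_0=\iota$ and
$$Y_{d+1}\le\frac{T(x)}x\Big(\frac{1+\iota}{1-xyY_d}-1\Big).$$
Thus $b_d=xyY_d$ satisfies $b_0\le\iota$ and $b_{d+1}\le(1-\gamma/2)(\iota+b_d)/(1-b_d)$. Once $\iota$ is small, induction gives $b_d\le\gamma/4$ for all $d$. ∎

### B. Proof of Lemma 1

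Let $x_1=s_{\rm u}^2-\epsilon/4$. We take $\zeta$ small enough that $(1-\zeta)^4s_{\rm u}^2>x_1$. Then $(f^2\rho_{\rm u})^2\ge x_1$ for large $n$.

*Case (B).* Require also that $x_1^\zeta\ge2/3$ and $(s_{\rm u}^2-\epsilon)^{1/(1+2\zeta)}<x_1$.

- If $r$ is unbounded, Proposition 1(3) gives $\alpha<x_1$. Choose a finite set $\mathcal F$ of unmarked trees with $x_1Z_{\mathcal F}(x_1)\ge2$.
- Otherwise let $r^+=\sup_nr$. Some $n$ has $(1+2\zeta)r\ge(1+\zeta)r^+$, so Proposition 1(1) gives $\alpha(m,(1+\zeta)r^+)<x_1$. Choose a finite set $\mathcal F$ of $(1+\zeta)r^+$-admissible trees with $x_1Z_{\mathcal F}(x_1)\ge2$.

In both cases the caterpillars are $(1+\zeta)r$-admissible. By (4) and $\rho_{\rm a}\to s_{\rm a}$, we have $\mu=\Omega((4/3-o(1))^h)\to\infty$. Since $\lambda=n^{o(1)}$, we also have $h\log\lambda=o(\log n)$. This gives $N=o(\log n)$. If marks are used, then $r$ is bounded and $\bar q^{-k(H)}\le\lambda^{O(h)}=n^{o(1)}$.

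*Case (C).* Let $x_2=\min\{\alpha,s_{\rm u}^2-\epsilon/2\}<x_1$. Choose $D$, and then $\zeta$, so that $\kappa:=x_1^\zeta T_D(x_1)>T(x_2)$. By (4), $\mu=\Omega(m\kappa^r)$.

This tends to infinity along subsequences on which $r$ is bounded. Along subsequences with $r\to\infty$, Proposition 1(3) gives $m^{-1/r}\le T(x_2)$ eventually, so $m\kappa^r\to\infty$ again.

The only mark is at depth at least $(1+\zeta)r$, which gives admissibility. Finally $q\ge n^{-O(1)}$, so $r=o(\log n)$ and $N=o(\log n)$. ∎

### C. Proof of Lemma 2

There are $(|V_0|-1)_{e(H)}/\mathrm{aut}(H)$ copies of $H$ at $i$ within $V_0$, where $(a)_b$ is the falling factorial. Since $N=o(\log n)$,
$$\sum_{H}\sum_{S\text{ in }V_0}w_H\,\rho_{\rm u}^{e(H)}\rho_{\rm a}^{k(H)}=(1+o(1))\mu.\tag{11}$$
Only $S=S'$ contributes to $\mathsf E\Phi_{ii}$, so this mean is at least $\mu/5$. Note also that $\mathrm{aut}(H)\le K^N$ and $|\mathcal H|\le K^N\mu$.

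**Quadruples.** For now allow $j=i$. Expanding $\Phi_{ij}^2$ gives a sum over copies $S_1,S_2$ of $H$ and $S_3,S_4$ of $H'$, with $S_1,S_3$ at $i$ and $S_2,S_4$ at $j$. A term has weight at most $16w_Hw_{H'}$ and expectation $\mathsf E[\hat A_{S_1}\hat B_{S_2}\hat A_{S_3}\hat B_{S_4}]$. For $j=i$, this expectation is also an upper bound on the corresponding covariance, because all means are nonnegative.

The expectation vanishes unless every edge that occurs lies in at least two copies. We consider only such quadruples. Let $y_{\rm u}$ and $y_{\rm a}$ be the sums of (multiplicity $-\,2$) over the user–user edges and over the user–attribute edges that occur. A standardized Bernoulli variable of mean $\theta\le1/2$ has $b$-th absolute moment at most $\theta^{1-b/2}$ for $b\ge2$. By Hölder's inequality, the expectation is at most $\bar p^{-y_{\rm u}/2}\bar q^{-y_{\rm a}/2}$ in absolute value.

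Let $U$ be the union of the user parts of the four copies, with $v(U)$ users other than $i,j$, and put $c=e(U)-v(U)\ge0$. A *pattern* records which vertices of the four trees coincide, and which coincide with $i$ or $j$. It has at most $n^{v(U)}$ realizations. Since $e(H)+e(H')=e(U)+y_{\rm u}/2$, one pattern contributes at most
$$K^Nn^{-c}\lambda^{-y_{\rm u}/2}\bar q^{-y_{\rm a}/2}.\tag{12}$$

To count patterns, reveal the edges of the four trees outward from their roots. Each edge does one of three things: it reaches a new user, it repeats an existing edge ($O(1)$ choices), or it is a new edge to an old user ($O(N)$ choices). The last happens exactly $c$ times. So for given $H,H'$ there are at most $K^N(KN)^c$ patterns with parameter $c$.

**Case 1: $c\ge1$.** In case (B), $\bar q^{-y_{\rm a}/2}=n^{o(1)}$. In case (C), $y_{\rm a}\in\{0,2\}$, and $y_{\rm a}=2$ requires $H$ and $H'$ to have the same mark, which holds for a fraction $1/m$ of the pairs. Summing (12) gives at most
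$$n^{-1+o(1)}|\mathcal H|^2\quad\text{in case (B)},\qquad n^{-1+o(1)}\Big(1+\frac1{m\bar q}\Big)|\mathcal H|^2\quad\text{in case (C)}.$$
Both are $O(n^{-\epsilon/2}\mu^2)$.

**Case 2: $c=0$ and $i\ne j$.** Here $U$ consists of two disjoint trees, one containing $i$ and one containing $j$. Every edge is covered twice, so $S_1=S_3$ and $S_2=S_4$. The total is at most
$$16\sum_Hw_H^2\big(n^{e(H)}/\mathrm{aut}(H)\big)^2=16\mu.$$

**Case 3: $c=0$, $i=j$ and $y_{\rm u}\ge\ell$.** Now $U$ is a tree rooted at $i$. Let $U_3$ and $U_4$ be the sets of edges, of either type, that lie in at least three copies and in all four copies. For an edge set $S$, let $\phi(S)$ be its number of user–user edges minus $(1+\zeta)r$ times its number of user–attribute edges.

A copy that contains an edge contains the whole path in $U$ from $i$ to that edge. Hence $U_4$ and each $S_b\cap U_3$ is a subtree of a copy, containing the root, with some of its marks. By admissibility, $\phi\ge0$ on these five sets. Since $\sum_b\phi(S_b\cap U_3)=3\phi(U_3)+\phi(U_4)$,
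$$y_{\rm u}-(1+\zeta)r\,y_{\rm a}=\phi(U_3)+\phi(U_4)=\frac13\sum_{b=1}^4\phi(S_b\cap U_3)+\frac23\phi(U_4)\ge0.$$
As $q=\lambda^{-r}$, the bound (12) is at most $K^N\lambda^{-\zeta\ell/3}$. Since $N=O(\ell)$ and $\lambda\to\infty$, the total is $O(\lambda^{-\zeta/4}\mu^2)$.

**Case 4: $c=0$, $i=j$ and $y_{\rm u}<\ell$.** Each copy has exactly one user at depth $\ell$ in $U$. It consists of the path to that user and of edges below it. No three copies share this user, since $y_{\rm u}<\ell$. No copy has it alone, since edges are covered twice. The copies therefore form two pairs, and double covering makes each pair identical. The two distinct copies $S,S'$ share their first $b<\ell$ spine edges and no other edge.

Suppose first that $S_1=S_2=S$ and $S_3=S_4=S'$. Both lie within $V_0$, and the covariance is zero if $b=0$. Otherwise the expectation is at most $(\rho_{\rm u}^2\bar p)^{-b}$ times the product of the two means. Given $S$, the fraction of copies of $H'$ within $V_0$ that share its first $b$ edges is $1/(|V_0|-1)_b\le(2/n)^b$. By (11), the total is
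$$O(\mu^2)\sum_{b\ge1}\Big(\frac2{\rho_{\rm u}^2\lambda}\Big)^b=O(\mu^2/\lambda).$$

In the other two pairings, $H=H'$. There are at most $n^{2e(H)-b}/\mathrm{aut}(H)^2$ choices of $(S,S')$, each with expectation at most $\bar p^{-b}$. The total is at most $32\mu\sum_{b\ge0}\lambda^{-b}=O(\mu)$.

Adding the four cases proves the lemma. ∎

### D. Proof of Lemma 3

Write $\delta,\beta,\sigma$ for $\delta_t,\beta_t,\sigma_t$, and let $\tau=\lambda/\beta$. We have $f_t=\Omega((t+1)^{-2})$, $t^*=O(\log\log n)$, $\delta_0\to0$ and $\lambda\ge\frac12\log n$. Therefore $\min_tf_t^2\beta_t\to\infty$.

Fix $u\in V_{t+1}$. It belongs to no earlier layer of either graph. So the lists $\mathcal L_t$, and the functions $\tilde g_v$ for $v\ne u$, are determined by edges not incident to $u$. Condition on these edges, and assume $\mathcal E_t^c$. Each list has at most $2\delta n$ members.

*The true score.* Put $a_k=A_{uk}-\bar p$ and $b_l=B_{ul}-\bar p$. The untruncated score is
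$$\Psi^\circ=\sum_{k\in X_t}\sum_{l\in\mathcal L_t(k)}a_kb_l.$$
Its mean is $|\mathcal K_t|\rho_{\rm u}\bar p(1-\bar p)=\Omega(f_t^2\lambda)$, which is at least $3\tau$ for large $n$. Distinct terms are uncorrelated, except for $a_kb_l$ and $a_lb_k$. So its variance is at most $\lambda+4\lambda^2\delta$, and
$$\mathsf P(\Psi^\circ<2\tau)\le\beta^2(\lambda^{-1}+4\delta)=O(1/\beta).$$

Next, $\mathsf E\,\bar p\sum_kg_u(k)^2\le2\lambda^2\delta$. So the rule that sets $\tilde g_u\equiv0$ applies with probability at most $2/\beta$.

Otherwise, truncation changes the score by at most $\sum_k|a_k|g_u(k)^2/\sigma$. The sum $g_u(k)$ contains at most one term that depends on $a_k$, and that term is bounded by $1$. Hence
$$\mathsf E\sum_k\frac{|a_k|g_u(k)^2}{\sigma}\le\frac{2\lambda(1+2\lambda\delta)}{\sigma}\le\frac{4\tau}{\beta}.$$
Markov's inequality now gives $\mathsf P(\Psi_{uu}<\tau)=O(1/\beta)$.

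*The false scores.* For $v\ne u$, the score $\Psi_{uv}$ is a sum of independent centered terms bounded by $\sigma$, with total variance at most $\beta\lambda^2\delta$. By (10), $\mathsf P(\Psi_{uv}\ge\tau)\le e^{-L}$, where
$$L=\frac{\lambda}{2\beta^3(1+\lambda\delta)}\log\Big(2+\frac1{\lambda\delta}\Big).$$

- If $\delta\le\lambda^{-2}$, then $\beta^4=\lambda$ and $L\ge(\beta/8)\log(1/\delta)$.
- Otherwise $\beta^8=1/\delta$ and $L\ge(\beta/4)\log2$.

In both cases $L\ge3\log(1/\delta)$ for large $n$. So fewer than $\delta^2n$ false scores reach $\tau$, except with probability at most $\delta\le1/\beta$.

It follows that $\mathsf P(u\notin\mathcal K_{t+1},\,\mathcal E_t^c)=O(1/\beta)$. Markov's inequality, applied to the number of such $u$, completes the proof. ∎

### E. Proof of Lemma 4

Suppose that the set $M$ of wrongly matched users has size $w\ge1$. There are at most $n^{2w}$ choices of $(M,\pi|_M)$. Extend $\pi|_M$ by the identity on attributes and on users outside $M\cup\pi(M)$. The resulting injection $\bar\pi$ extends $\pi$.

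Call a vertex pair $e$ in the domain of $\bar\pi$ a *hit* if it meets $M$ and $A_e=B_{\bar\pi(e)}=1$. The hypothesis gives at least $w\eta\Lambda/2$ hits. At most $w/2$ pairs meeting $M$ satisfy $\bar\pi(e)=e$.

The relation $e\sim\bar\pi(e)$ has maximum degree two. So the other pairs split into three classes, within each of which the sets $\{e,\bar\pi(e)\}$ are disjoint. Within a class, hits are independent, and their expected number is at most
$$w(n\bar p^2+m\bar q^2)\le w\Lambda\max\{p,q\}.$$
Some class has at least $w\eta\Lambda/7$ hits. By (9), this has probability at most $3(7e\max\{p,q\}/\eta)^{w\eta\Lambda/7}\le n^{-3w}$ for large $n$. Sum over the choices and over $w$. ∎

### F. Proof of Lemma 5

(1) Fix a candidate path with endpoints $u,v$. The numbers of neighbors of $u$ and of $v$ in $G_\cap$ outside the path are independent of each other and of the path's edges. Each is a sum of independent Bernoulli variables with mean at least $\Lambda-3$. Each is therefore below $2\eta\Lambda$ with probability at most
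$$\exp\big(6\eta\Lambda-(1-e^{-3})(\Lambda-3)\big)\le e^{-3\Lambda/4}.$$
The expected number of offending paths is at most $(n^2p+n^3p^2)e^{-3\Lambda/2}=O(n\Lambda^2e^{-3\Lambda/2})=o(1)$.

(2) Let $|S|=j$ and $y=j/n\le\eta^2$. The expected number of edges in $S$ is at most $jy\Lambda/2$. By (9), $S$ violates the bound with probability at most $(2ey/\eta)^{j\eta\Lambda/4}\le y^{j\eta\Lambda/16}$. There are at most $(e/y)^j$ such sets, and $\sum_{j\le\eta^2n}(e\,y^{\eta\Lambda/16-1})^j=o(1)$.

(3) The number of edges between $S$ and $S'$ is binomial with mean at least $|S||S'|\Lambda/(2n)$. It falls below half its mean with probability $e^{-\Omega(n\Lambda)}$, and there are at most $4^n$ pairs of sets. So w.h.p. the average degree from $S$ into $S'$ is always at least $|S'|\Lambda/(4n)\ge\eta\Lambda$. ∎

### G. Proof of Lemma 6

The following cycle bound is a version of the one in [2]. Fix a cycle $\pi$ on $j\ge2$ users, and suppose first that $s_{\rm a}<1$. Given the attribute edges of these users, the likelihood of a matching $\pi$ is an increasing function of $\sum_uC_{u\pi(u)}$.

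Let $R$ be the $2\times2$ matrix with entries $\sqrt{q_{ab}}$. Bounding the event that $\pi$ is at least as likely as the identity by the square root of the likelihood ratio gives
$$\mathsf P\Big(\sum_uC_{u\pi(u)}\ge\sum_uC_{uu}\Big)\le\big[\mathrm{tr}\,(RR^{\mathsf T})^j\big]^m\le(1-2\psi)^{jm/2}\le e^{-jm\psi}.$$
Here we used that $RR^{\mathsf T}$ is positive semidefinite with trace $1$ and determinant $\psi$. The bound extends to $s_{\rm a}=1$ by continuity.

The set $I$ is independent of the attribute edges, and $\mathsf E|I|=O(ne^{-nps_{\rm u}^2})$. By (3), $|I|e^{-m\psi}\to0$ in probability. Given $I$, the probability that some cycle in $I$ scores at least as much as the identity is at most $\sum_{j\ge2}(|I|e^{-m\psi})^j$. Every permutation is a product of disjoint cycles, so the lemma follows. ∎

### H. Proof of Lemma 7

For $d=0$, let $\varphi_J$ be the product of the standardized indicators of the marks in $J$. The expansion holds by independence of the attributes. The norm bound holds because each standardized indicator has $L^1$ norm at most $2\sqrt q$.

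Assume the expansion at depth $d$. A tree in $\mathcal X_{d+1}$ is a pair $(J,M)$, where $J$ is the set of root marks and $M$ is a finite multiset of branches, with multiplicities $M_H$.

Finite signed measures on multisets form a commutative Banach algebra under the total variation norm and the convolution $*$ induced by multiset union. The same holds for pairs of multisets. Powers and exponentials of measures below refer to this convolution. Let $[\omega]$ and $[\emptyset]$ be the unit masses at $\{\omega\}$ and at the empty multiset. Define
$$\partial\varphi=\sqrt\lambda\sum_\omega\varphi(\omega)\nu_d(\omega)\big([\omega]-[\emptyset]\big),$$
$$\Delta g=\lambda s\sum_{\omega,\omega'}g(\omega,\omega')Q_d(\omega,\omega')\big([\omega]-[\emptyset]\big)\otimes\big([\omega']-[\emptyset]\big).$$
Then $\|\Delta g\|\le4\lambda s\|g\|_1$ and $\Delta(\varphi\otimes\varphi)=s\,\partial\varphi\otimes\partial\varphi$.

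Let $\mathsf N=\exp(\sqrt\lambda\,\partial1)$ be the law of the Poisson multiset with intensity $\lambda\nu_d$. With respect to $\mathsf N$, the measure $\mathsf N*\exp(\partial\varphi)$ has density
$$\mathsf e_\varphi(M)=e^{-\sqrt\lambda\,\nu_d(\varphi)}\prod_{\omega\in M}\big(1+\varphi(\omega)/\sqrt\lambda\big).$$
The Poisson generating functional gives $\mathsf E_{\mathsf N}[\mathsf e_\varphi\mathsf e_{\varphi'}]=e^{\langle\varphi,\varphi'\rangle}$. Take $\varphi,\varphi'$ to be finite linear combinations of the $\varphi_H$, and compare coefficients. This shows that the densities $F_M$ of the measures
$$\mathsf N*\prod_H\frac{(\partial\varphi_H)^{M_H}}{\sqrt{M_H!}}$$
are orthonormal. Set $\varphi_{(J,M)}=\varphi_J\otimes F_M$. The coefficients are square-summable, since
$$\sum_{(J,M)}\rho_{(J,M)}^2=(1+\rho_{\rm a}^2)^m\prod_{H\in\mathcal X_d}(1-s^2\rho_H^2)^{-1}<\infty.$$

For $\mathcal S$ as in part 2 of the lemma, the multinomial theorem gives the identity of signed measures
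$$g[\mathcal S]\,Q_{d+1}=\big(\rho_{\rm a}^{|J|}(\varphi_J\otimes\varphi_J)\,Q_0\big)\otimes\Big[(\mathsf N\otimes\mathsf N)*\exp(\Delta g[\mathcal S_0])*\prod_{i=1}^j\frac{(\Delta g[\mathcal S_i])^{n_i}}{n_i!}\Big].\tag{13}$$
This is a direct expansion when the sets $\mathcal S_i$ are finite. In general, exhaust them by finite sets. The left side converges in $L^2$, and the right side converges in total variation.

Taking $J=\emptyset$ and $j=0$ in (13) shows that $(\mathsf N\otimes\mathsf N)*\exp(\Delta g[\mathcal S_0])$ has norm $\|g[\mathcal S']\|_1$. Taking norms in (13) now proves part 2.

Finally, by the compound Poisson formula, the two multisets of branches under $P_{d+1}$ have joint law
$$(\mathsf N\otimes\mathsf N)*\exp\big(\Delta(dP_d/dQ_d)\big).$$
Apply (13) with $j=0$ and $\mathcal S_0=\mathcal X_d$, and sum over $J$. This proves part 1 at depth $d+1$. ∎

## References

[1] Z. Wang, N. Zhang, W. Wang and L. Wang, "On the feasible region of efficient algorithms for attributed graph alignment," arXiv:2201.10106.

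[2] N. Zhang, Z. Wang, W. Wang and L. Wang, "Attributed graph alignment," arXiv:2102.00665.

[3] Z. Wang, W. Wang and L. Wang, "Efficient algorithms for attributed graph alignment with vanishing edge correlation," COLT 2024, arXiv:2308.09210.

[4] C. Mao, Y. Wu, J. Xu and S. H. Yu, "Random graph matching at Otter's threshold via counting chandeliers," STOC 2023, arXiv:2209.12313.

[5] J. Ding and Z. Li, "A polynomial-time iterative algorithm for random graph matching with non-vanishing correlation," arXiv:2306.00266.

[6] L. Ganassali, L. Massoulié and G. Semerjian, "Statistical limits of correlation detection in trees," arXiv:2209.13723.

[7] J. Ding, H. Du and Z. Li, "Low-degree hardness of detection for correlated Erdős–Rényi graphs," arXiv:2311.15931.

[8] D. Huang, A. Jiao, S. Li and Z. Li, "Graph matching in random geometric graphs I: Efficient algorithms," arXiv:2610.16675.

[9] G. Chen, J. Ding, S. Gong and Z. Li, "Detecting correlation efficiently in stochastic block models: breaking Otter's threshold by counting decorated trees," preprint, 2025.

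[10] N. Alon, R. Yuster and U. Zwick, "Color-coding," *J. ACM*, 1995.

[11] N. Alon and S. Gutner, "Balanced families of perfect hash functions and their applications," *ACM Trans. Algorithms*, 2010.

[12] D. Cullina, N. Kiyavash, P. Mittal and H. V. Poor, "Partial recovery of Erdős–Rényi graph alignment via $k$-core alignment," *Proc. ACM Meas. Anal. Comput. Syst.*, 2019.

[13] L. Yartseva and M. Grossglauser, "On the performance of percolation graph matching," COSN 2013.

[14] E. Mossel and J. Xu, "Seeded graph matching via large neighborhood statistics," arXiv:1807.10262.

[15] M.-L. Lackner and A. Panholzer, "Parking functions for mappings," *J. Combin. Theory Ser. A*, 2016.

[16] R. Otter, "The number of trees," *Ann. of Math.*, 1948.

[17] L. Ganassali, L. Massoulié and M. Lelarge, "Correlation detection in trees for planted graph alignment," arXiv:2107.07623.
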